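\documentclass[12pt,a4paper]{article}
\usepackage{amssymb,amsmath,amsthm}
\def\E{{\rm E}}
\def\Re{{\rm Re}\,}
\def\Im{{\rm Im}\,}
\def\hit{{\sf T}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}

\title{The critical depth of drift estimation for rarely visible
diffusion processes sampled at discrete times}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
An ergodic diffusion with unknown drift $b$ and small noise $\varepsilon$ is
recorded only above a threshold $\tau$, which it crosses in rare bursts. We ask
how far below $\tau$ the drift can be estimated nonparametrically from
$e^{\gamma/\varepsilon^2}$ bursts. There is a sharp transition at the depth
$\gamma/(\pi|b(\tau)|)$. This value is exact when the drift is constant near the
threshold, and correct to first order in $\gamma$ for every smooth single-well
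drift. Above this depth, the sampled on/off sequence yields a uniformly
consistent estimator of the drift. Below it, the drift cannot be consistently
estimated at any point, even from the continuous visible path. A change from a
known drift can be detected further down, with a second transition at
$\gamma/(2\sqrt2\,|b(\tau)|)$.
\end{abstract}

\section{Introduction}
Let $X$ be the stationary solution of
\begin{equation}\label{sde}
dX(t)=b(X(t))\,dt+\varepsilon\,dW_t,\qquad t\in[0,T],
\end{equation}
where the function $b$ is unknown. A detector reads the process at the times
$t_i=ih_n$, $nh_n=T$, and returns nothing unless $X(t_i)>\tau$. Iacus, Uchida and
Yoshida (2009) introduced this scheme to describe faint signals, as they occur in
stochastic resonance (see Iacus, 2002). They estimated a finite dimensional
parameter from the visible increments, for a process that is visible during a
fixed fraction of the time. Here the signal is so faint that this fraction tends
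to zero, and the object of interest is the drift in the region that is never seen.

As $\varepsilon\to0$, the process stays near its equilibrium below $\tau$ and
appears in short, widely separated bursts. After rescaling, this is also a model
with unit noise and a threshold that tends to infinity. Suppose that there are
about $e^{\gamma/\varepsilon^2}$ bursts, and let $c=|b(\tau)|$. We show that
estimation of the hidden drift is possible down to the depth
$$x_*=\frac{\gamma}{\pi c}$$
and no further. Since a burst overshoots $\tau$ by $x$ with probability about
$e^{-2cx/\varepsilon^2}$, the highest peak of the record is about $\gamma/(2c)$
above $\tau$. So one sees below the threshold $2/\pi$ times as far as the record
rises above it. The value $x_*$ is exact if $b$ is constant near $\tau$, that is,
if the invariant density is exponential there, or of Pareto type for $e^X$. For a
general drift it is the first order term as $\gamma\to0$. We do not determine the
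corrections of higher order.

Bibbona and Ditlevsen (2013) treat parametric estimation for diffusions killed at
a threshold, and Huang (2026) estimates the drift of a censored diffusion
nonparametrically from the increments at visible times. For the hidden region,
Krein's theory shows that the exact law of the excursion lengths determines the
diffusion at every depth (Knight, 1981; Kotani and Watanabe, 1982). Bal and Chou
(2004) prove related uniqueness theorems for exit times, and the preprint
arXiv:2612.37289 studies minimax reconstruction from finitely many exit
observations. To our knowledge, no earlier work exhibits a critical depth or
computes one.

The proofs adapt two ideas from inverse spectral theory. The upper bound uses the
entire function by which Bennewitz (2001) proved the local uniqueness theorem of
Simon (1999). Noisy data give no access to its behaviour at infinity, so we
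integrate it over a small contour. The lower bound uses the Gel'fand--Levitan
transformation in the form of the method of spectral mappings (Freiling and Yurko,
2001), together with a Blaschke product of Zolotarev type. They produce an
exponentially small change of the shallow drift which conceals a change of order
one further down.

Section \ref{sec:model} gives the assumptions and the contrast function. The
results are stated in Section \ref{sec:main} and proved in Section
\ref{sec:proofs}.

\section{Observation scheme and assumptions}\label{sec:model}
Limits are taken as $\varepsilon\to0$, and we write $L=\varepsilon^{-2}$. The
horizon is $T=nh_n=e^{\Gamma L}$ for a fixed $\Gamma>0$. As in Iacus {\it et al.}
(2009), we suppose that $nh_n^2\to0$. Our estimators and tests use only the
indicators $\chi_{\{X(t_i)>\tau\}}$. The lower bounds hold for the richer
observation $\{\max(X(t),\tau)\,;\,0\le t\le T\}$, whose law is denoted by
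$P_b^\varepsilon$. The diffusion coefficient is taken as known, since a change of
coordinate below $\tau$ alters it without altering the data.

Fix an integer $s\ge3$. Neighbourhoods and convergence of drifts refer to
$\|b-b_0\|_s=\max_{0\le j\le s}\sup_{\bf R}|b^{(j)}-b_0^{(j)}|$.

\subsection*{Assumptions}
\begin{enumerate}
\item[A1.] $b\in C^s({\bf R})$, and $b',\ldots,b^{(s)}$ are bounded.
\item[A2.] (single well) $b$ has exactly one zero $x_b$. Moreover $x_b<\tau$,
$b'(x_b)<0$ and $\liminf_{|x|\to\infty}|b(x)|>0$.
\item[A3.] (many bursts) $\gamma=\Gamma-H(b)>0$, where
$H(b)=2\int_{x_b}^\tau|b(x)|\,dx$.
\item[A4.] (flatness $\eta$) With $c=|b(\tau)|$ and $D=4\gamma/c$, one has
$|b+c|\le\eta c$ on $[\tau-3D,\tau]$.
\end{enumerate}
Conditions A1--A3 are open. The mean time between bursts is
$e^{(H(b)+o(1))L}$ by Lemma \ref{lem:exp} below, which explains the role of
$\gamma$. For any $\eta>0$, every drift satisfying A1--A2 satisfies A4 when
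$\gamma$ is small.

From now on $c$, $\gamma$, $D$ and $x_*=\gamma/(\pi c)$ belong to a fixed drift
$b_0$, and $\delta\in(0,1)$ is a fixed tolerance. We put
$$Y=DL,\qquad \kappa^2=5\eta c^2,\qquad \beta=c^2/4-\kappa^2,\qquad
N=\lfloor e^{(1-\delta/4)\gamma L}\rfloor .$$

\subsection*{The contrast function}
Divide the visible sampling times into bursts, starting a new burst after each
gap longer than $1/\varepsilon$. Let $\hat g_j$ be $Lh_n$ times the number of
hidden samples between the first and the last visible sample of the $j$th burst.
Set $\hat g_j=0$ if there is no $j$th burst, and
$$\hat R(\lambda)=\frac1N\sum_{j=1}^Ne^{-\lambda\hat g_j}.$$

Fix a smooth $\zeta:[0,\infty)\to[0,1]$ equal to $1$ on $[0,1]$ and to $0$ on
$[2,\infty)$. For a candidate drift $b$ define
\begin{equation}\label{abar}
a(y)=-b(\tau-y/L),\qquad \bar a(y)=c+\zeta(y/Y)\{a(y)-c\}.
\end{equation}
Let $f$ be the solution of $\frac12f''+\bar af'=\lambda f$ on $[0,\infty)$ that
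equals $\exp\{-(c+\sqrt{c^2+2\lambda})y\}$ for $y\ge2Y$. Put
$$\Psi_b(\lambda)=-f'(0)/f(0),\qquad \omega_b=1/\Psi_b(0),\qquad
R_b=1/(\omega_b\Psi_b).$$
These are well defined for small $\varepsilon$ by Lemma \ref{lem:wkb}. The
contrast is $\|\hat R-R_b\|$, where
$$\|R\|^2=\int_{\bf R}|R(-\beta+i\xi)|^2\,\frac{d\xi}{(1+\xi^2)^2}.$$

Let $\cal A$ be the set of $C^3$ functions on $[\tau-3D,\tau]$ with
$|b+c|\le2\eta c$ and with three derivatives bounded by $K$, where $K$ is strictly
larger than the corresponding bound for $b_0$. Let $\hat b_n\in\cal A$ minimize
the contrast up to $N^{-1/2}$. A measurable choice exists because the set of all
$R_b$ is separable. The construction requires only approximate values of $c$ and
$\gamma$, and the bound $K$.

\section{Consistent estimation and its critical depth}\label{sec:main}
There is a number $\eta(\delta)>0$, depending on $\delta$ alone, for which the
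next three theorems hold with $\eta=\eta(\delta)$.

\begin{theorem}\label{thm:upper}
Let $b_0$ satisfy A1--A4. There are a constant $C$ and a neighbourhood of $b_0$
such that
$$\sup_{0\le x\le(1-\delta)x_*}\left\{|(\hat b_n-b)(\tau-x)|
+\frac1{\varepsilon^2}\left|\int_{\tau-x}^\tau(\hat b_n-b)\right|\right\}
\le C\varepsilon^2$$
with probability tending to one, uniformly over true drifts $b$ in this
neighbourhood.
\end{theorem}

The ratio of the invariant density at $\tau-x$ to its value at $\tau$ is
$\exp(-2\varepsilon^{-2}\int_{\tau-x}^\tau b)$. This exponentially large quantity
is therefore estimated with relative error $O(\varepsilon^2)$. Below $x_*$, on the
other hand, the drift can be replaced by any other admissible one with the same
barrier height.

\begin{theorem}\label{thm:lower}
Let $b_0$ and $b_1$ satisfy A1--A4. Suppose that $H(b_0)=H(b_1)$ and that
$b_0=b_1$ on $[\tau-(1+\delta)x_*,\infty)$. Then there are drifts $b_\varepsilon$
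such that
$$\|b_\varepsilon-b_1\|_s\to0\qquad\mbox{and}\qquad
\|P^\varepsilon_{b_\varepsilon}-P^\varepsilon_{b_0}\|_{TV}\to0 .$$
\end{theorem}

The drifts $b_\varepsilon$ differ from $b_0$ by an exponentially small amount just
below $\tau$. If the shallow drift is known exactly, the constant changes.

\begin{theorem}\label{thm:test}
Let $b_0\ne b_1$ satisfy A1--A4 with $H(b_0)=H(b_1)$. Suppose that the largest
half-line $[\tau-x_1,\infty)$ on which they agree has $x_1>0$.
\begin{enumerate}
\item[(a)] If $x_1\le(1-\delta)\gamma/(2\sqrt2\,c)$, there is a test of $b_0$
against $b_1$ whose two error probabilities tend to zero.
\item[(b)] If $x_1\ge(1+\delta)\gamma/(2\sqrt2\,c)$, Theorem \ref{thm:lower} holds
with $b_\varepsilon=b_1$ on $[\tau-2D,\infty)$.
\end{enumerate}
\end{theorem}

Since $2\sqrt2<\pi$, there is a layer in which a change of drift can be detected
although the drift cannot be estimated.

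Call a depth $x>0$ {\it estimable at $b_0$} if $b(\tau-x)$ has an estimator that
is consistent uniformly over some neighbourhood of $b_0$. Our main result holds
for the sampled indicators, for the continuous visible path, and for every
observation in between.

\begin{theorem}\label{thm:main}
Let $b_0$ satisfy A1--A2.
\begin{enumerate}
\item[(a)] For every $\delta\in(0,1)$ there is $\gamma_0>0$ such that, whenever
$0<\gamma<\gamma_0$, every depth $x<(1-\delta)\gamma/(\pi c)$ is estimable at
$b_0$, and no depth $x>(1+\delta)\gamma/(\pi c)$ is.
\item[(b)] If $\gamma>0$ and $b_0$ is constant on $[\tau-12\gamma/c,\tau]$, then
every depth $x<\gamma/(\pi c)$ is estimable at $b_0$, and no depth
$x>\gamma/(\pi c)$ is.
\end{enumerate}
\end{theorem}

Neither the constant $12$ nor the rate in Theorem \ref{thm:upper} is claimed to be
optimal.

\section{Proofs}\label{sec:proofs}
We take $\eta\le1/8$ and reduce it finitely many times, in a way that depends only
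on $\delta$. Afterwards $\varepsilon$ is taken small. All drifts below satisfy
$|b+c|\le2\eta c$ on $[\tau-3D,\tau]$. Constants $C$ and those in $O(\cdot)$ may
depend on $\eta$, $\delta$, $\gamma$ and the fixed drifts, but not on
$\varepsilon$ or on the variables $y,k,l$. They are uniform over small
neighbourhoods of the fixed drifts and, in Lemmas \ref{lem:wkb} and
\ref{lem:contour}, over $\cal A$. A subscript $i$ on $a$, $\Psi$, $\omega$ and
similar objects refers to the drift $b_i$.

The process $Z_t=L\{\tau-X(t/L)\}$ solves $dZ=a(Z)dt+dB$ on $[0,TL]$, and it is
hidden when $Z\ge0$. Let $\hit_y$ be its hitting time of $y$. Put
$$A(y)=\int_0^ya,\qquad S(y)=\int_0^ye^{-2A},\qquad m(dy)=2e^{2A(y)}dy .$$
Let $m_+=m(0,\infty)$, and let $\nu=m/m_+$ on $(0,\infty)$. For $y\ge0$,
$$M(y):=\E_y\hit_0=\int_0^ye^{-2A(v)}m(v,\infty)\,dv .$$
Write $\vartheta=e^{-3cY/2}=e^{-6\gamma L}$. Since $3c/4\le a\le5c/4$ on $[0,3Y]$,
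\begin{equation}\label{basic}
C^{-1}\le S(Y)\le C,\quad e^{-2A(Y)}\le\vartheta,\quad
\nu(0,Y)\le\vartheta,\quad m_+\ge(C\vartheta)^{-1}.
\end{equation}
Also $m(-\infty,0)\le C$. Hence $Z_0>0$ with probability tending to one, and given
this event $Z_0$ has law $\nu$.

We need the exponential exit law (Day, 1983) with an exponentially small error in
total variation. The first step of its proof follows Aldous and Brown (1992).

\begin{lemma}\label{lem:exp}
One has $M(Y)\ge(C\vartheta)^{-1}$ and $\log M(Y)=H(b)L+O(\log L)$. Under both
$P_Y$ and $P_\nu$, the law of $\hit_0$ is within $e^{-2\gamma L}$ in total
variation of the exponential law $\cal E$ with mean $M(Y)$.
\end{lemma}

\begin{proof}
Let $y^*=L(\tau-x_b)$. The function $A$ increases up to $y^*$ and then decreases,
with slope at most $-1/C$ beyond $y^*+L$, and $2A(y^*)=H(b)L$. Therefore
$C^{-1}\le m_+e^{-H(b)L}\le CL$ and $\int y^2d\nu\le CL^2$. By \eqref{basic},
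$C^{-1}\le M(Y)/m_+\le C$, which gives the first two claims. Moreover
$M'\le\vartheta m_+$ on $[Y,y^*]$ and $M'\le CL$ on $[y^*,\infty)$. Thus
$$\int\{M(y)/M(Y)-1\}^2\nu(dy)\le C\vartheta .$$
The generator killed at $0$ is self-adjoint in $L^2(\nu)$. By the spectral theorem,
$\hit_0$ is under $P_\nu$ an exponential variable with a random mean $\Theta$,
where $\E\Theta=\int M\,d\nu$ and $\E\Theta^2=\int M^2d\nu$. Its distance from
$\cal E$ is at most $\E|\Theta/M(Y)-1|\le C\sqrt\vartheta$.

Let $U=\hit_0\wedge\hit_{y^*}$. For $0\le y\le y^*$, It\^o's formula for $Z^2$
gives $\E_yU\le(y^*)^2$, because $a\ge0$ there. For $y>y^*$ we have
$\E_yU=M(y)-M(y^*)\le CLy$. So $\E U\le CL^2$ under $P_Y$ and $P_\nu$. Under both,
the scale function gives $P(\hit_0<\hit_{y^*})\le CL\vartheta$. Up to this error,
$\hit_0$ has the law of $U+V$, where $V$ is independent of $U$ and distributed as
$\hit_0$ under $P_{y^*}$.

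Put $Q(t)=\sup_rP(r\le V\le r+t)$. The estimate for $P_\nu$ and the inequality
$P_\nu(U\le2\E_\nu U)\ge1/2$ give $Q(1)\le C\sqrt\vartheta$. Passage times of
one-dimensional diffusions are unimodal (R\"osler, 1980). Hence the distance
between the laws of $V$ and $V+t$ is at most $Q(t)\le(1+t)Q(1)$. Both laws of
$\hit_0$ are therefore within $CL^2\sqrt\vartheta$ of that of $V$. As
$\sqrt\vartheta=e^{-3\gamma L}$, the lemma follows.
\end{proof}

We next recall some excursion theory (It\^o and McKean, 1965, Chapter 6). The
excursions of $Z$ from $0$ form a Poisson process in local time. We normalize local
time so that hidden excursions reach $y$ at rate $1/S(y)$. The intensity of the
visible excursions then depends only on the drift on $(-\infty,0)$.

Let $\bar Z$ be the transient diffusion obtained by replacing $a$ by $\bar a$ on
$[0,\infty)$. It returns from $Y$ to $0$ with probability at most $C\vartheta$. Its
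infinite excursion occurs at rate $\Psi(0)=1/\omega$, and the durations of its
finite hidden excursions have an intensity $\bar n(t)dt$ with
\begin{equation}\label{LK}
\Psi(\lambda)=\Psi(0)+\int_0^\infty(1-e^{-\lambda t})\bar n(t)\,dt .
\end{equation}
If $\bar Z_0=0$, the time $\bar g$ that $\bar Z$ spends hidden before its last zero
therefore satisfies
\begin{equation}\label{laplace}
\E e^{-\lambda\bar g}=\Psi(0)/\Psi(\lambda)=R(\lambda),\qquad\lambda\ge0 .
\end{equation}

The function $\bar a$ obeys
\begin{equation}\label{slow}
|\bar a-c|\le2\eta c,\qquad \bar a=c\ \mbox{ on }[2Y,\infty),\qquad
|\bar a^{(j)}|\le CL^{-j}\quad(j=1,2,3).
\end{equation}
So $q=\bar a^2+\bar a'-c^2$ satisfies $|q|\le\kappa^2$. By Girsanov's formula,
$\bar n(t)$ is $(2\pi t^3)^{-1/2}$ times the mean of
$\exp\{-\frac12\int_0^t(c^2+q({\sf e}_r))dr\}$ over a Brownian excursion $\sf e$ of
length $t$. Consequently
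\begin{equation}\label{nbounds}
e^{-\kappa^2t/2}\le(2\pi t^3)^{1/2}e^{c^2t/2}\,\bar n(t)\le e^{\kappa^2t/2}.
\end{equation}

Put $k^2=c^2+2\lambda$. Multiplication of $f$ by $\exp\int_0^y\bar a$ transforms the
equation of Section \ref{sec:model} into
\begin{equation}\label{schr}
f''=(k^2+q)f .
\end{equation}
Let $\varphi$ be the solution of \eqref{schr} with $\varphi(0)=0$ and
$\varphi'(0)=1$. Let $\psi$ be the solution proportional to $e^{-ky}$ on
$[2Y,\infty)$ with $\psi(0)=1$. Then $\Psi=\bar a(0)-\psi'(0)$. We also regard
$\Psi$ as a function of $k$ in ${\cal K}=\{\Re k\ge0,\ |k|\ge2\kappa\}$, and set
$$p(y)=k\sqrt{1+q(y)/k^2},\qquad P(y)=\int_0^yp .$$
The next lemma is the Liouville--Green approximation (see Olver, 1974).

\begin{lemma}\label{lem:wkb}
Assume \eqref{slow}. For $k\in\cal K$ and $y\ge0$, one has $|p-k|\le\kappa/2$,
$0\le\Re p\le(1+4\kappa^2/|k|^2)\Re k$, and
\begin{align*}
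\psi&=\{p(0)/p(y)\}^{1/2}e^{-P}\{1+O(L^{-1})\},&
\psi'&=-p\psi\{1+O(L^{-1})\},\\
\varphi&=\{p(0)p(y)\}^{-1/2}\{\sinh P+O(L^{-1}e^{\Re P})\},&
\varphi'&=O(e^{\Re P}).
\end{align*}
The function $\Psi$ is continuous on $\cal K$ and holomorphic inside, and
$C^{-1}\le|\Psi|/|1+k|\le C$.
\end{lemma}

\begin{proof}
We have $|p-k|\le\kappa^2/|k|$. If $\Re k>0$, then $p^2=k^2+q\notin(-\infty,0]$, so
$\Re p>0$ by connectedness. The upper bound for $\Re p$ is immediate if
$\Re k\ge|k|/2$. Otherwise it follows from $\Re p\,\Im p=\Re k\,\Im k$.

The functions $w_\pm=p^{-1/2}e^{\pm P}$ solve $w''=(p^2+e)w$, where
$e=p^{1/2}(p^{-1/2})''$ is $O(L^{-2})$ and vanishes beyond $2Y$. Apply variation of
constants, from $2Y$ for $w_-$ and from $0$ for $w_+$. Since $\Re P$ is
nondecreasing, the resulting Volterra equations for $f/w_\pm$ have kernels bounded
by $|e/p|$, whose integral is $O(L^{-1})$. Iteration gives solutions
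$w_\pm\{1+O(L^{-1})\}$ of \eqref{schr} with derivatives $\pm pw_\pm\{1+O(L^{-1})\}$.
They are continuous in $k$ and holomorphic inside $\cal K$. The formulas follow by
taking linear combinations. Finally, $\Psi=\bar a(0)+p(0)\{1+O(L^{-1})\}$ and
$\Re p(0)\ge0$.
\end{proof}

We record two consequences. The Laplace transform of a positive variable is
singular at its abscissa of convergence, and $\lambda=-2\beta$ corresponds to
$k=2\kappa$. So \eqref{laplace} extends to $\Re\lambda\ge-2\beta$, and
\begin{equation}\label{moment}
\E e^{2\beta\bar g}\le C .
\end{equation}
Next, if $\bar a_0=\bar a_1$ on $[0,y_1]$, the Wronskian of $\psi_0$ and $\psi_1$
is constant there. Hence
\begin{equation}\label{wronsk}
\Psi_1-\Psi_0=(\psi_0'\psi_1-\psi_0\psi_1')(y_1)
=O\bigl(|k|e^{-(2\Re k-\kappa)y_1}\bigr).
\end{equation}

Write $w=u+iv$ and
$$c_1=\sqrt{c^2+8\kappa^2},\qquad\rho=4\kappa/c,\qquad
c_*=c_1(1+\rho)\cosh\sqrt\rho .$$
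Note that $c_*/c\to1$ as $\eta\to0$. The map $k=c_1\sin w$ sends the closure of
$$\Omega=\{0<u<\pi/4,\ |w|>\rho\}$$
into $\cal K$, because $|k|\ge c|w|/2$ there. It sends the line $u=\pi/4$ onto the
hyperbola $\Re k^2=c_1^2/2$, which is the line $\Re\lambda=-\beta+\kappa^2$. Let
$\cal C$ be the image of the half-circle $\{|w|=\sqrt\rho,\ u\ge0\}$.

\begin{lemma}\label{lem:contour}
Let $\bar a_1,\bar a_2$ satisfy \eqref{slow} and
$\bar a_1(0)-\bar a_2(0)=O(L^{-1})$. Let $\omega_1,\omega_2\in[C^{-1},C]$ be any
numbers with $\omega_1-\omega_2=O(L^{-1})$. Suppose that, for a fixed $\alpha>0$,
$$|\omega_2\Psi_2-\omega_1\Psi_1|\le Ce^{-2\alpha Lu}\quad\mbox{on }{\cal C}.$$
Then, for each fixed $x<\alpha/c_*$, the difference $d=\bar a_1-\bar a_2$ satisfies
$|d(y)|+|\int_0^yd|=O(L^{-1})$ for $0\le y\le xL$.
\end{lemma}

\begin{proof}
The solution $\theta_i=\psi_i+\Psi_i\varphi_i$ has initial values $1$ and
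$\bar a_i(0)$. Like $\varphi_i$, it is therefore an entire function of $z=k^2$. So,
for each $y$, is
$$\omega_2\varphi_1\theta_2-\omega_1\theta_1\varphi_2
=(\omega_2\varphi_1\psi_2-\omega_1\psi_1\varphi_2)
+(\omega_2\Psi_2-\omega_1\Psi_1)\varphi_1\varphi_2 .$$
As $k$ runs over $\cal C$, the point $z$ describes a closed curve in
$|z|\ge4\kappa^2$ which winds once around $0$. The integral in $dz$ of the left
side over this curve is zero.

On $\cal C$ we have $4\kappa^2/|k|^2\le\rho$ and $\Re k=c_1\sin u\cosh v$, so
$\Re p_i\le c_*u$. For $y\le xL$ the last term is thus
$O(e^{-2(\alpha-c_*x)Lu})$, and its integral is $O(L^{-1})$. Since
$p_1(0)/p_2(0)=1+O(L^{-1})$, Lemma \ref{lem:wkb} gives
$$\omega_2\varphi_1\psi_2-\omega_1\psi_1\varphi_2
=\omega_1J+O\bigl(L^{-1}e^{|P_1-P_2|}\bigr),\qquad
J=\frac{\sinh(P_1-P_2)}{\sqrt{p_1p_2}} .$$
Here $\sqrt{p_1p_2}=k(1+q_1/k^2)^{1/4}(1+q_2/k^2)^{1/4}$. The function $J$ is even
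in $k$, and so it is holomorphic in $|z|>\kappa^2$. At infinity,
$$J=\frac{I(y)}{2z}+O(z^{-2}),\qquad I(y)=\int_0^y(q_1-q_2).$$
The integral of $J$ is therefore $\pi iI(y)$, and we obtain
$$|I(y)|\le CL^{-1}\exp\max_{\cal C}|P_1(y)-P_2(y)| .$$

Now $P_1-P_2=\int_0^yI'/(p_1+p_2)$, and $1/(p_1+p_2)$ has supremum and total
variation at most $C$. Integration by parts gives $|P_1-P_2|\le CI^*(y)$, where
$I^*(y)=\max_{[0,y]}|I|$. Thus $I^*\le CL^{-1}e^{CI^*}$. The function $I^*$ is
continuous and starts from $0$, so for large $L$ it cannot reach $1$. Hence
$I^*(xL)=O(L^{-1})$.

Finally $I'=d'+(\bar a_1+\bar a_2)d$, that is,
$$(d-I)'+(\bar a_1+\bar a_2)(d-I)=-(\bar a_1+\bar a_2)I .$$
As $\bar a_1+\bar a_2>0$, this gives $|d-I|\le|d(0)|+I^*=O(L^{-1})$. One more
integration by parts bounds $\int_0^yd=\int_0^y(I-d)'/(\bar a_1+\bar a_2)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
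Choose the neighbourhood so small that its elements restrict to elements of
$\cal A$ and satisfy $\Gamma-H(b)\ge(1-\delta/8)\gamma$. We first show that,
uniformly in $b$,
\begin{equation}\label{emp}
\|\hat R-R_b\|=O_p(N^{-1/2}).
\end{equation}

Let $\sigma_1=\hit_0$. Let $\sigma_j'$ be the first visit to $Y$ after $\sigma_j$,
and $\sigma_{j+1}$ the first zero after $\sigma_j'$. Let $g_j$ be the hidden time
between $\sigma_j$ and the last zero before $\sigma_j'$. The $g_j$ are independent.
Except with probability $CN\vartheta$, the first $N$ of them can be coupled to
equal independent copies $\bar g_j$ of $\bar g$. With probability tending to one,
\begin{equation}\label{cycles}
Z_0>0,\quad\sigma_{N+1}\le TL,\quad
\sigma_j'-\sigma_j\le L^{3/2}<\sigma_{j+1}-\sigma_j'\quad(j\le N).
\end{equation}
Indeed $a\ge1/C$ on $(-\infty,Y]$, so
$P(\sigma_j'-\sigma_j>L^{3/2})\le\exp(-L^{3/2}/C)$. The remaining assertions follow
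from Lemma \ref{lem:exp}, Markov's inequality and $NM(Y)=o(T)$.

Since $\Gamma\ge H(b_0)\ge18\gamma$ and $Th_n\to0$, the sampling step $Lh_n$ of $Z$
is at most $N^{-6}$. With probability tending to one, the following three
statements hold for all $j\le N$.
\begin{enumerate}
\item[(i)] On each subinterval of $[\sigma_j,\sigma_j+2L^{3/2}]$ of length $N^{-6}$
on which $Z$ meets $[-1/2,1/2]$, it oscillates by at most $N^{-2}$. This follows
from the Gaussian bound for the oscillation of $B$, as $a$ is bounded on $[-1,1]$.
\item[(ii)] Cut $[\sigma_j,\sigma_j+L^{3/2}]$ into intervals of length $N^{-1/2}$.
After its first zero in any of them, $Z$ reaches $-2N^{-2}$ within time $N^{-1/2}$.
By comparison with Brownian motion with constant drift, each failure has
probability at most $CN^{-7/4}$, and there are $O(L^{3/2}N^{3/2})$ intervals in
all.
\item[(iii)] During $[\sigma_j,\sigma_j']$, the process spends time at most
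$N^{-1/2}$ in $[-N^{-2},N^{-2}]$. The mean of this time is at most
$S(Y)\,m[-N^{-2},N^{-2}]\le CN^{-2}$.
\end{enumerate}
By (i) and (ii), every zero in $[\sigma_j,\sigma_j']$ is within $2N^{-1/2}$ of a
visible sample. A gap of $1/\varepsilon$ for $X$ is a gap of $L^{3/2}$ for $Z$. So,
by \eqref{cycles}, the $j$th burst consists of the visible samples in
$[\sigma_j,\sigma_j']$. By (i), the visibility of $Z_t$ can differ from that of the
preceding sample only if $|Z_t|\le N^{-2}$. With (iii) we get
$|\hat g_j-g_j|\le CN^{-1/2}$.

On the line $\Re\lambda=-\beta$, replacing $\hat g_j$ by $\bar g_j$ thus changes
$\hat R$ by at most $C|\lambda|N^{-3/2}\sum_je^{\beta\bar g_j}$. After this
replacement $\hat R$ is unbiased, with variance at most $C/N$ by \eqref{moment}.
This proves \eqref{emp}.

Put $\gamma_1=(1-\delta/2)\gamma$, $b_1=b$ and $b_2=\hat b_n$. By \eqref{emp}, with
probability tending to one,
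\begin{equation}\label{close}
\|R_1-R_2\|\le e^{-\gamma_1L/2}.
\end{equation}
The function $(R_1-R_2)/(\lambda+\beta+1)^2$ belongs to the Hardy space of
$\Re\lambda>-\beta$. It is therefore $O(e^{-\gamma_1L/2})$ on
$\Re\lambda\ge-\beta+\kappa^2$. Let
$F=\omega_2\Psi_2-\omega_1\Psi_1=(R_1-R_2)/(R_1R_2)$. By Lemma \ref{lem:wkb},
\begin{equation}\label{Fbound}
|F|\le C|1+k|^6e^{-\gamma_1L/2}\ \mbox{ if }\Re k^2\ge c_1^2/2,\qquad
|F|\le C|1+k|\ \mbox{ on }{\cal K}.
\end{equation}
At $\lambda=c^2$ we have
$\omega_i\Psi_i=\frac12\{1+\sqrt{1+2c^2/\bar a_i(0)^2}\}+O(L^{-1})$. So
\eqref{Fbound} gives $\bar a_1(0)-\bar a_2(0)=O(L^{-1})$. Since
$1/\omega_i=2\bar a_i(0)+O(L^{-1})$, also $\omega_1-\omega_2=O(L^{-1})$.

With $k=c_1\sin w$, consider
$$\frac{F}{(1+k)^6}\exp\left\{\frac{2\gamma_1L}{\pi}
\left(w-\frac{\rho^2}{w}\right)\right\}.$$
This function is bounded and holomorphic in $\Omega$, and continuous on its
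closure. The real part of $w-\rho^2/w$ is $u(1-\rho^2/|w|^2)$. It vanishes for
$u=0$ and for $|w|=\rho$, and it is at most $\pi/4$ for $u=\pi/4$. By
\eqref{Fbound} the function is bounded by $C$ on $\partial\Omega$, and hence in
$\Omega$ by the Phragm\'en--Lindel\"of principle. On $\cal C$ this reads
$|F|\le Ce^{-2\alpha Lu}$ with $\alpha=(1-\rho)\gamma_1/\pi$. For small $\eta$ we
have $\alpha/c_*>(1-\delta)x_*$. As $\bar a_i=a_i$ on $[0,Y]$, Lemma
\ref{lem:contour} gives the result.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Put $\beta'=c^2/4+\kappa^2$ and $c_2=\sqrt{c^2-4\kappa^2}$. In this proof
$k=c_2\sin w$. The line $\Re\lambda=-\beta'$ is then the hyperbola
${\cal H}=\{u=\pi/4\}$, on which $\Re k\ge\max(c_2,|k|)/\sqrt2$. We construct a
drift $b_2$, equal to $b_1$ outside $(\tau-2D,\tau)$, such that
\begin{equation}\label{goal}
\|b_2-b_1\|_s\to0,\qquad
\int_{\bf R}|(\Psi_2-\Psi_0)(-\beta'+i\xi)|^2d\xi\le e^{-(1+\delta/3)\gamma L}.
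\end{equation}
The last step deduces the theorem from \eqref{goal}.

\medskip\noindent{\it Step 1. A Blaschke product.}
Let $y_1=(1+\delta)x_*L$, $y_2=(1+\delta/2)x_*L$ and $\Delta=\pi/(cy_2)$. Define
$${\cal B}(k)=\prod_{j\in\bf Z}\frac{k_j-k}{k_j+k},\qquad
k_j=c_2\sin w_j,\quad w_j=\frac\pi4+ij\Delta .$$
The product converges because $|k_j|$ grows geometrically. As $k_{-j}=\bar k_j$, we
have $|{\cal B}|\le1$ for $\Re k\ge0$, and ${\cal B}$ is real for real $k$. The
$j$th factor equals $\tan\frac{w_j-w}2/\tan\frac{w_j+w}2$. For $0\le\phi\le\pi/2$
let
$$f_\phi(t)=-\log\left|\tan\frac{\phi+it}2\right|
=\frac12\log\frac{\cosh t+\cos\phi}{\cosh t-\cos\phi}.$$
This function is nonnegative and nonincreasing in $|t|$. Differentiation in $\phi$
shows that $\int_{\bf R}f_\phi=\pi(\pi/2-\phi)$. We have
$$\log|{\cal B}|=\sum_jf_{\pi/4+u}(j\Delta+v)-\sum_jf_{\pi/4-u}(j\Delta-v).$$
For $u\le\pi/8$, each sum differs from $\Delta^{-1}$ times the integral by at most
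$f_{\pi/8}(0)$. For $u=\pi/4$ the first sum vanishes, and the second is at least
$\Delta^{-1}\int_{|t|>\Delta}f_0$. Hence
\begin{equation}\label{blaschke}
\log|{\cal B}|=-2cy_2u+O(1)\quad(0\le u\le\pi/8),\qquad
|{\cal B}|\le L^Ce^{-\pi cy_2/2}\ \mbox{ on }{\cal H}.
\end{equation}

\medskip\noindent{\it Step 2. A small function that cancels the signal.}
Let $F=\Psi_1-\Psi_0$ and $\Phi={\cal B}(k)(1+k)^{-2s-7}$. Choose
$u_0\in(0,\pi/8)$ with $(1+\delta)\sin u_0>(1+\delta/2)u_0$. Let $\Lambda$ be the
hyperbola $u=u_0$, oriented upwards. By \eqref{wronsk} and \eqref{blaschke},
$$|F/\Phi|\le C|1+k|^{2s+8}\exp\{-(2c_2\sin u_0\cosh v-\kappa)y_1+2cu_0y_2\}
\quad\mbox{on }\Lambda .$$
So, for small $\eta$, we have $\int_\Lambda|F/\Phi|\,|dk|\le Ce^{-\alpha L}$, where
$\alpha/\gamma>0$ depends only on $\delta$. Reduce $\eta$ further so that
$2\kappa<c_2\sin u_0$ and $10\kappa Y\le\alpha L/2$.

For $\Re k\ge2\kappa$ set
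$$G_0(k)=\frac{\Phi(k)}{2\pi i}\int_\Lambda\frac{F(l)\,dl}{\Phi(l)(l-k)},\qquad
G=\begin{cases}G_0&\mbox{to the left of }\Lambda,\\
G_0+F&\mbox{to the right of }\Lambda.\end{cases}$$
By the jump formula for Cauchy integrals, $G$ extends holomorphically across
$\Lambda$. It is real for real $k$. The density $F/\Phi$ is holomorphic and
exponentially decreasing near $\Lambda$, and $F$ decreases exponentially to the
right of $\Lambda$. Thus, for each $\varepsilon$, $|k|^{2s+7}G$ is bounded on
$\Re k\ge2\kappa$. Both $\cal H$ and the line ${\cal L}=\{\Re k=2\kappa\}$ are at
positive distance from $\Lambda$. Since $\pi cy_2=(1+\delta/2)\gamma L$, we get
\begin{equation}\label{Gbound}
|G|\le\frac{Ce^{-\alpha L}}{|1+k|^{2s+7}}\ \mbox{ on }{\cal L},\qquad
|F-G|\le\frac{Ce^{-(1+\delta/2)\gamma L/2}}{|1+k|^{2s+7}}\ \mbox{ on }{\cal H}.
\end{equation}
On $\cal L$, oriented upwards, let $\mu(dl)=G(l)\,l\,dl/(\pi i)$. Closing the
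contour to the right gives
\begin{equation}\label{mu}
\int\frac{\mu(dl)}{k^2-l^2}=G(k)\quad(\Re k>2\kappa),\qquad
\int l^j\mu(dl)=0\quad(0\le j\le s+1).
\end{equation}

\medskip\noindent{\it Step 3. Realizing $G$ by a change of drift.}
For $l\in\cal L$, let $\varphi_l$ be the solution $\varphi$ for the potential $q_1$
and the parameter $l$. By Lemma \ref{lem:wkb} and \eqref{schr},
$|\varphi_l^{(j)}|\le C|l|^je^{5\kappa Y}$ on $[0,2Y]$ for $j\le s+1$. For each
$y\in[0,2Y]$ consider the equation
\begin{equation}\label{GL}
\tilde\varphi_k(y)+\int\left(\int_0^y\varphi_k\varphi_l\right)
\tilde\varphi_l(y)\,\mu(dl)=\varphi_k(y),\qquad k\in{\cal L},
\end{equation}
in the space of continuous functions on $\cal L$ with the norm
$\sup_k|k|^{-s-2}|\tilde\varphi_k|$. By \eqref{Gbound}, the integral operator and
its first $s+1$ derivatives in $y$ have norm $O(Le^{-\alpha L/2})$. So \eqref{GL}
has a unique solution. It is $C^{s+1}$ in $y$, and \eqref{GL} shows that it
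satisfies the same bounds as $\varphi_k$. Put
$$\Xi(y)=\int\varphi_l(y)\tilde\varphi_l(y)\,\mu(dl),\qquad\tilde q=q_1-2\Xi'.$$
The function $\Xi$ is real by conjugation symmetry, and
$|\Xi^{(j)}|\le Ce^{-\alpha L/2}$ for $j\le s+1$. By \eqref{schr} and \eqref{GL},
$\varphi_l^{(j)}(0)$ and $\tilde\varphi_l^{(j)}(0)$ are polynomials in $l$ of
degree at most $j$. Hence $\Xi^{(j)}(0)=0$ for $j\le s+1$, by \eqref{mu}.

For a solution $f$ of $f''=(k^2+q_1)f$, define
$$E_f=\frac{f'\varphi_l-f\varphi_l'}{k^2-l^2},\qquad
\tilde f=f-\int E_f\,\tilde\varphi_l\,\mu(dl).$$
We use this for $f=\psi_1$ with $k\in\cal H$, and for $f=\varphi_k$ with
$k\in\cal L$. In the second case $E_f=\int_0^y\varphi_k\varphi_l$ and
$\tilde f=\tilde\varphi_k$. Since $E_f'=f\varphi_l$,
\begin{align*}
\tilde f'&=f'-f\Xi-\int E_f\tilde\varphi_l'\,d\mu,\\
\tilde f''&=f''-f'\Xi-f\Xi'-f\int\varphi_l\tilde\varphi_l'\,d\mu
-\int E_f\tilde\varphi_l''\,d\mu .
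\end{align*}
Let $e_l=\tilde\varphi_l''-(l^2+\tilde q)\tilde\varphi_l$. By the definition of
$E_f$, the last integral equals
$$\int E_fe_l\,d\mu+(k^2+\tilde q)(f-\tilde f)-f'\Xi
+f\int\varphi_l'\tilde\varphi_l\,d\mu .$$
It follows that $\tilde f''-(k^2+\tilde q)\tilde f=-\int E_fe_l\,d\mu$. For
$f=\varphi_k$ this says that $e$ solves the homogeneous form of \eqref{GL}, so
$e=0$. Therefore $\tilde\psi_1$ solves \eqref{schr} with the potential $\tilde q$.
As $\tilde\varphi_l(0)=0$ and $\tilde\varphi_l'(0)=1$, \eqref{mu} gives
\begin{equation}\label{init}
\tilde\psi_1(0)=1,\qquad\tilde\psi_1'(0)=\psi_1'(0)+G(k).
\end{equation}
Moreover $|k^2-l^2|\ge1/C$ for $k\in\cal H$ and $l\in\cal L$. So $\tilde\psi_1(Y)$
and $\tilde\psi_1'(Y)$ are $O(|k|e^{-(\Re k-\kappa/2)Y})$.

Let $d$ solve $d'+(2\bar a_1+d)d=-2\Xi'$ with $d(0)=0$. Because $\bar a_1\ge3c/4$,
the solution exists on $[0,2Y]$, and $d^{(j)}=O(e^{-\alpha L/2})$ for $j\le s$.
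These derivatives all vanish at $0$. Define $b_2$ by $a_2=a_1+\zeta(y/Y)d$ on
$[0,2Y]$ and $a_2=a_1$ elsewhere. Then $b_2\in C^s$ and
$\|b_2-b_1\|_s\le CL^se^{-\alpha L/2}$.

On $[0,Y]$ we have $q_2=\tilde q$, so the Wronskian of $\tilde\psi_1$ and $\psi_2$
is constant there. Evaluating it at $0$ by \eqref{init}, and at $Y$, we find
$$\Psi_2-\Psi_1+G=O\bigl(|k|^2e^{-(2\Re k-\kappa)Y}\bigr)\quad\mbox{on }{\cal H}.$$
The square integral of this error in $d\xi$ is $O(e^{-2cY})=O(e^{-8\gamma L})$. Up
to this error, $\Psi_2-\Psi_0$ equals $F-G$. So \eqref{Gbound} proves \eqref{goal}.

\medskip\noindent{\it Step 4. Comparison of the observations.}
Fix a smooth $V\ge0$, $V\not\equiv0$, supported in $(\tau-3D,\tau-2D)$. For the
drift $b_2+tV$, the mean $M(Y)$ is continuous in small $t$. By Lemma
\ref{lem:exp}, $L^{-1}\log M(Y)\to H(b_0)-2t\int V$. Hence there are
$t_\varepsilon\to0$ such that $b_\varepsilon=b_2+t_\varepsilon V$ has exactly the
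same $M(Y)$, and thus the same law $\cal E$, as $b_0$. This adjustment does not
change $\bar a_2$.

For $\sigma$-finite measures, put ${\sf H}^2(n,n')=\int(\sqrt{dn}-\sqrt{dn'})^2$.
This is the square of a metric. It is subadditive under sums of measures and is
bounded by the variation norm of $n-n'$.

Let $n_0$ and $n_2$ be the intensities of the durations of hidden excursions under
$b_0$ and $b_\varepsilon$. The excursions that do not reach $Y$ have an intensity
within $C\vartheta$ of $\bar n_i(t)dt$ in variation norm. The others occur at rate
$1/S_i(Y)=1/\omega_i+O(\vartheta)$. Their duration is the time taken to reach $Y$
plus an independent copy of $\hit_0$ under $P_Y$. The first term has mean at most
$Y^2$, by It\^o's formula for the square of the process reflected at $0$. By Lemma
\ref{lem:exp}, $n_i$ is therefore within $Ce^{-2\gamma L}$ of
$\bar n_i(t)dt+\omega_i^{-1}{\cal E}$.

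By \eqref{nbounds}, $e^{\beta't}(\bar n_2-\bar n_0)$ is integrable. By \eqref{LK},
$\Psi_2-\Psi_0$ is a constant minus the Laplace transform of $\bar n_2-\bar n_0$ on
$\Re\lambda\ge-\beta'$. The constant is zero by \eqref{goal} and the
Riemann--Lebesgue lemma. In particular
$\omega_2^{-1}-\omega_0^{-1}=-\int(\bar n_2-\bar n_0)$. Also
$1/\bar n_0(t)\le Ce^{2\beta't}$ by \eqref{nbounds}. The Cauchy--Schwarz
inequality, Plancherel's formula and \eqref{goal} now give
$${\sf H}^2(n_0,n_2)\le Ce^{-2\gamma L}
+C\int_0^\infty e^{2\beta't}(\bar n_2-\bar n_0)^2dt
\le Ce^{-(1+\delta/3)\gamma L}.$$

Let $\ell=e^{(1+\delta/4)\gamma L}$. Consider $\hit_0$, together with the visible
excursions and the durations of the hidden excursions, indexed by local time up to
$\ell$. These three objects are independent. The law of the first is within $o(1)$
of $\cal E$ under both drifts. The law of the second is the same under both. The
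two Poisson laws of the third have Hellinger affinity
$\exp\{-\ell\,{\sf H}^2(n_0,n_2)/2\}\to1$.

When $Z_0>0$, these objects determine the visible path until the local time
reaches $\ell$. With probability tending to one, at least $\ell/C$ of the hidden
excursions last longer than $M(Y)$, and $\ell M(Y)/C>TL$. So they determine the
whole observation. Hence
$\|P^\varepsilon_{b_\varepsilon}-P^\varepsilon_{b_0}\|_{TV}\to0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:test}]
For (b), apply \eqref{wronsk} with $y_1=(1+\delta)\gamma L/(2\sqrt2\,c)$. The square
integral of $\Psi_1-\Psi_0$ over $\Re\lambda=-\beta'$ is at most
$Ce^{-(2\sqrt2c_2-2\kappa)y_1}$. For small $\eta$, \eqref{goal} thus holds with
$b_2=b_1$, and Step 4 above applies.

For (a), let $\gamma_1=(1-\delta/2)\gamma$, and reject $b_0$ when
$\|\hat R-R_0\|>\frac12e^{-\gamma_1L/2}$. By \eqref{emp}, it suffices to prove that
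$\|R_1-R_0\|>e^{-\gamma_1L/2}$ for all small $\varepsilon$. Suppose that this fails
along a sequence, and let $y_1=x_1L$. Then \eqref{Fbound} holds for
$\omega_1\Psi_1-\omega_0\Psi_0$. Also \eqref{wronsk} at $k=c$ gives
$\omega_1-\omega_0=O(e^{-(2c-\kappa)y_1})$. On the arc $k=c_1\sin(\pi/4+iv)$,
$|v|\le\rho$, we therefore have
$$|\Psi_1-\Psi_0|\le C\bigl(e^{-\gamma_1L/2}+e^{-(2c-\kappa)y_1}\bigr).$$

Let $\Psi_i^\sharp$ correspond to the shifted drift $\bar a_i(y_1+\cdot)$, which
again satisfies \eqref{slow}. The identity in \eqref{wronsk} says that
$\Psi_1^\sharp-\Psi_0^\sharp=(\Psi_1-\Psi_0)/(\psi_0\psi_1)(y_1)$. On the arc,
$$|(\psi_0\psi_1)(y_1)|^{-1}\le C\exp\{(\sqrt2\,c_1\cosh\rho+\kappa)y_1\}.$$
Since $0<\sqrt2\,cx_1\le(1-\delta)\gamma/2$, for small $\eta$ the difference
$\Psi_1^\sharp-\Psi_0^\sharp$ is $O(e^{-\alpha'L})$ on the arc, for some
$\alpha'>0$. It is $O(|1+k|)$ throughout $\Omega$. By Hopf's lemma, the harmonic
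measure of the arc in $\Omega$ is at least $u/C$ on $|w|=\sqrt\rho$. The
two-constants theorem gives $|\Psi_1^\sharp-\Psi_0^\sharp|\le Ce^{-2\alpha Lu}$ on
$\cal C$, for some $\alpha>0$.

Apply Lemma \ref{lem:contour} to the shifted drifts, with both weights equal to
$1$. It shows that $b_1-b_0=O(L^{-1})$ on $[\tau-x_1-x,\tau-x_1]$ for a fixed
$x>0$. As $b_0$ and $b_1$ do not depend on $\varepsilon$, they agree on this
interval. This contradicts the definition of $x_1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Suppose that $b_0$ satisfies A4 with flatness $\eta(\delta)/2$. In case (a) this
holds for all small $\gamma$, and in case (b) it holds for every $\delta$. Theorem
\ref{thm:upper} shows that the depths up to $(1-\delta)x_*$ are estimable.

Let $x>(1+\delta)x_*$, and take any neighbourhood of $b_0$. Add to $b_0$ a small
smooth bump which is nonzero at $\tau-x$ and vanishes on
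$[\tau-(1+\delta)x_*,\infty)$. Restore the value of $H$ by a second small bump,
supported in $(\tau-3D,\tau-2D)$ away from $\tau-x$. The resulting drift $b_1$ lies
in the interior of the neighbourhood and satisfies the hypotheses of Theorem
\ref{thm:lower}. The drifts $b_\varepsilon$ eventually lie in the neighbourhood,
and $b_\varepsilon(\tau-x)\to b_1(\tau-x)\ne b_0(\tau-x)$. An estimator that
converges to $b_0(\tau-x)$ under $b_0$ does so under $b_\varepsilon$ as well, and
so it is not uniformly consistent.
\end{proof}

\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Aldous, D.J. and Brown, M. (1992). Inequalities for rare events in
time-reversible Markov chains I. In {\it Stochastic Inequalities}, IMS Lecture
Notes 22, 1--16.
\item Bal, G. and Chou, T. (2004). On the reconstruction of diffusions from
first-exit time distributions. {\it Inverse Problems} 20, 1053--1065.
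\item Bennewitz, C. (2001). A proof of the local Borg--Marchenko theorem.
{\it Comm. Math. Phys.} 218, 131--132.
\item Bibbona, E. and Ditlevsen, S. (2013). Estimation in discretely observed
diffusions killed at a threshold. {\it Scand. J. Statist.} 40, 274--293.
\item Day, M.V. (1983). On the exponential exit law in the small parameter exit
problem. {\it Stochastics} 8, 297--323.
\item Freiling, G. and Yurko, V. (2001). {\it Inverse Sturm--Liouville Problems and
their Applications}. Nova Science.
\item {\it From exit pairs to finite data: sharp minimax reconstruction for
one-dimensional diffusions} (2026). Preprint, arXiv:2612.37289.
\item Huang, Y. (2026). Nonparametric drift estimation for multidimensional
stochastic differential equations under censoring. arXiv:2607.24088.
\item Iacus, S.M. (2002). Statistical analysis of stochastic resonance with ergodic
diffusion noise. {\it Stochastics Stochastics Rep.} 73, 271--285.
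\item Iacus, S.M., Uchida, M. and Yoshida, N. (2009). Parametric estimation for
partially hidden diffusion processes sampled at discrete times. {\it Stochastic
Process. Appl.} 119, 1580--1600.
\item It\^o, K. and McKean, H.P. (1965). {\it Diffusion Processes and their Sample
Paths}. Springer.
\item Knight, F.B. (1981). Characterization of the L\'evy measures of inverse local
times of gap diffusion. In {\it Seminar on Stochastic Processes 1981},
Birkh\"auser, 53--78.
\item Kotani, S. and Watanabe, S. (1982). Krein's spectral theory of strings and
generalized diffusion processes. {\it Lecture Notes in Math.} 923, 235--259.
\item Olver, F.W.J. (1974). {\it Asymptotics and Special Functions}. Academic Press.
\item R\"osler, U. (1980). Unimodality of passage times for one-dimensional strong
Markov processes. {\it Ann. Probab.} 8, 853--859.
\item Simon, B. (1999). A new approach to inverse spectral theory, I. Fundamental
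formalism. {\it Ann. of Math.} 150, 1029--1057.
\end{list}}

\end{document}
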